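# RESTARTED INNER LOOPS IN THE ACCELERATED STOCHASTIC PEACEMAN-RACHFORD METHOD: A THREE-POINT INEQUALITY AND A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Accelerated Stochastic Peaceman-Rachford Splitting Method (AS-PRSM) carries an auxiliary point from each inner loop to the next. We ask whether this point can be discarded, so that every inner loop simply restarts at the current outer iterate. The answer depends on the proximal matrix $\mathcal M$ of the subproblem and the metric $\mathcal H$ of the inner loop. With exact gradients, constant admissible parameters, $\mathcal M\succ0$ and at least two inner steps, the restarted method converges on every admissible convex problem if and only if $\mathcal M$ is a multiple of $\mathcal H$. Sufficiency follows from a three-point inequality of proximal type for the last iterate of an accelerated gradient method, which also holds for FISTA. For necessity, we construct for each non-proportional pair a smooth strongly convex problem on which the iterates grow exponentially. In the proportional case we also treat unbiased stochastic gradients with bounded variance. Under superlinearly growing inner loops, we prove almost sure convergence of the iterates and an $\mathcal O(1/T)$ ergodic rate.

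**Key words.** convex optimization, stochastic Peaceman-Rachford method, accelerated gradient method, warm start, three-point inequality, divergence

**AMS subject classifications.** 65K10, 65Y20, 90C25

## 1. Introduction

We consider the structured empirical risk minimization problem

$$\min_{x\in\mathcal X,\ y\in\mathcal Y}\ F(x,y):=f(x)+g(y)\qquad\text{s.t. } Ax+By=b. \tag{1.1}$$

Here $f=\frac1N\sum_{j=1}^N f_j$ is smooth and convex, $g$ is proper, closed and convex, $\mathcal X\subset\mathbb R^{n_1}$ and $\mathcal Y\subset\mathbb R^{n_2}$ are closed convex sets, and $A\in\mathbb R^{n\times n_1}$, $B\in\mathbb R^{n\times n_2}$ are nonzero. The Lagrangian is $\mathcal L(x,y,\lambda)=F(x,y)-\langle\lambda,Ax+By-b\rangle$.

The Alternating Direction Method of Multipliers (ADMM) and its Peaceman-Rachford variants minimize an augmented Lagrangian with penalty $\beta>0$ in $x$ and $y$ in turn. After a proximal term is added, the $x$-subproblem reads

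$$\min_{x\in\mathcal X}\ f(x)+\langle h^k,x\rangle+\tfrac12\|x-x^k\|_{\mathcal M_k}^2,\qquad h^k=-A^{\mathsf T}\big[\lambda^k-\beta(Ax^k+By^k-b)\big], \tag{1.2}$$

where $\mathcal M_k\succeq\beta A^{\mathsf T}A$. It usually has to be solved inexactly. The classical safeguards are summable errors [7], or a relative error test followed by a correction step [8].

A different approach, originating in [9], is taken by the stochastic ADMMs of [2, 3] and by the AS-PRSM of Bai, Bian, Chang and Du [1]. These methods run a prescribed number of accelerated gradient steps in a metric $\mathcal H\succ0$ and return *two* points: an average $x^{k+1}$ and an auxiliary point $\breve x^{k+1}$. The outer updates use the average, while the next inner loop starts from the auxiliary point. For exact gradients, the estimate behind this design [2, Lemma 3.2] can be written as

$$\begin{aligned}&f(x^{k+1})-f(x)+\langle h^k,x^{k+1}-x\rangle+\tfrac12\|x^{k+1}-x^k\|^2_{\mathcal M_k}\\&\quad\le\tfrac12\big(\|x-x^k\|^2_{\mathcal M_k}-\|x-x^{k+1}\|^2_{\mathcal M_k}\big)+\tfrac1{2\Gamma}\big(\|x-\breve x^k\|^2_{\mathcal H}-\|x-\breve x^{k+1}\|^2_{\mathcal H}\big)\end{aligned} \tag{1.3}$$

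for all $x\in\mathcal X$, where $\Gamma$ is the sum of the inner stepsizes. The last bracket telescopes only because $\breve x^k$ is carried over. Lan's gradient sliding [12] keeps two sequences for the same reason.

The obvious alternative is to warm-start an accelerated solver at $x^k$ and keep only its output. Is $\breve x^k$ a device of the proof, or does the algorithm need it? We show that both cases occur, and that for constant parameters they are separated by proportionality of the two matrices.

* If $\mathcal M_k$ is a multiple of $\mathcal H$, the restarted loop satisfies (1.3) with $\breve x^k,\breve x^{k+1}$ replaced by $x^k,x^{k+1}$, and with $1/\Gamma$ replaced by an explicit number in $[1/\Gamma,2/\Gamma]$ (Theorem 2.2). Under the parameter schedule of [1], the restarted method keeps the ergodic rates of AS-PRSM. If the inner loops grow superlinearly, its iterates converge almost surely (Theorems 3.2 and 3.3).
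* If $\mathcal M\succ0$ is not a multiple of $\mathcal H$, then for every fixed inner length $m\ge2$ and every fixed stepsize, the restarted method diverges on some problem even with exact gradients (Theorem 4.1). This holds however close the matrices are to proportional and however large $m$ is.
* Consider the classical ADMM for $Ax=y$, with $A$ tall and of full column rank, and replace its $x$-step by $m\ge2$ such warm-started steps with exact gradients. This method converges for all admissible objectives exactly when $A^{\mathsf T}A$ is a multiple of $\mathcal H$ (Corollary 4.3).

The underlying inequality is not specific to splitting. For a convex composite function $\Psi$, the iterates of FISTA [4] satisfy

$$\Psi(x_m)-\Psi(x)\le\frac{\|x-x_0\|^2-\|x-x_m\|^2}{2\Lambda}\quad\text{for all }x,\qquad \Lambda\ge\frac{(m+1)^2}{8L}, \tag{1.4}$$

where $L$ is the Lipschitz constant of the gradient of the smooth part. For gradient descent, (1.4) is known with $\Lambda=m/L$. Paik, Zhou, Telgarsky and Tibshirani [13] call it a *basic inequality* and give versions for mirror descent and the proximal gradient method. Wu, Bartlett, Telgarsky and Yu [16] use the gradient descent version to compare early stopping with ridge regularization. For accelerated methods, the standard estimate has the auxiliary point in the negative term instead of $x_m$. Sakabe [15] studies the normalized displacement $x_m-x_0$ of Nesterov's method as a convex combination of gradients, in order to treat unbounded objectives. To the best of our knowledge, neither (1.4) nor the dichotomy above has appeared before.

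Section 2 states the algorithm and proves the three-point inequality. Section 3 analyzes convergence, Section 4 constructs the divergent examples, and Section 5 concludes. We write $\|v\|_Q^2=\langle v,Qv\rangle$ and $w=(x,y,\lambda)$. The symbol $\mathbb E_k$ denotes expectation conditional on the history before outer iteration $k$.

## 2. Algorithm and Preliminaries

The restarted method is the following.

---

**Alg. 2.1: Restarted AS-PRSM**

**Parameters:** $\beta>0$, $\rho\in(0,2)$, $\chi>\frac{2+\rho}4\beta\|B^{\mathsf T}B\|$, $\mathcal H\succ0$.

**Initialization:** $(x^0,y^0,\lambda^0)\in\mathcal X\times\mathcal Y\times\mathbb R^n$.

For $k=0,1,\dots$, with prescribed $m_k\ge1$, $\eta_k>0$ and $\mathcal M_k\succeq\beta A^{\mathsf T}A$:

$$\begin{aligned}x^{k+1}&=\mathbf{xsub}(x^k,h^k),\qquad r^k=Ax^{k+1}+By^k-b,\\ y^{k+1}&=\arg\min_{y\in\mathcal Y}\Big\{g(y)-\langle\lambda^k-\rho\beta r^k,By\rangle+\tfrac\chi2\|y-y^k\|^2\Big\},\\ \lambda^{k+1}&=\lambda^k-\rho\beta r^k-\beta B(y^{k+1}-y^k).\end{aligned}$$

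$\mathbf{xsub}(x_0,h)$: set $z_0=x_0$ and $\Gamma_0=0$. For $t=1,\dots,m_k$:

$$\begin{aligned}&a_t=t\eta_k/2,\qquad\Gamma_t=\Gamma_{t-1}+a_t,\qquad\widehat x_t=(\Gamma_{t-1}x_{t-1}+a_tz_{t-1})/\Gamma_t,\\&d_t=\text{an estimate of }\nabla f(\widehat x_t),\\&z_t=\arg\min_{z\in\mathcal X}\Big\{\langle d_t+h,z\rangle+\tfrac1{2a_t}\|z-z_{t-1}\|^2_{\mathcal H}+\tfrac12\|z-x_0\|^2_{\mathcal M_k}\Big\},\\&x_t=(\Gamma_{t-1}x_{t-1}+a_tz_t)/\Gamma_t.\end{aligned}$$

Return $x_{m_k}$.

---

Three comments relate this scheme to [1].

(i) AS-PRSM starts the inner loop at $z_0=\breve x^k$ and stores $\breve x^{k+1}=z_{m_k}$. Taking $z_0=x^k$ is the only change.

(ii) The two multiplier updates of [1] depend on its parameters $\alpha,s$ only through $\rho=\alpha+s$, so we have merged them. The range of $\chi$ includes all the indefinite proximal matrices $\mathcal P=\chi I-\beta B^{\mathsf T}B$ allowed there.

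(iii) The proportional case $\mathcal M_k=\mu_k\mathcal H$ includes the choice suggested in [1, 2], where both matrices are multiples of the identity.

We make the following assumptions.

**Assumption 2.1.** *The set $\Omega^*$ of saddle points of $\mathcal L$ on $\mathcal X\times\mathcal Y\times\mathbb R^n$ is nonempty.*

**Assumption 2.2.** *For some $\nu>0$, $\|\nabla f(x)-\nabla f(x')\|_{\mathcal H^{-1}}\le\nu\|x-x'\|_{\mathcal H}$ for all $x,x'\in\mathcal X$.*

**Assumption 2.3.** *There is a constant $c\ge0$ such that, conditionally on all earlier draws, the error $\delta_t=\nabla f(\widehat x_t)-d_t$ has mean zero and $\|\delta_t\|^2_{\mathcal H^{-1}}$ has mean at most $c^2$.*

Exact gradients correspond to $c=0$. Each update is a Lipschitz function of the previous iterates and of $\delta_t$, so all iterates are square integrable.

For positive weights $a_1,\dots,a_m$ with partial sums $\Gamma_t$, and for $\mu\ge0$, define

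$$\pi_t=\prod_{j=1}^t(1+\mu a_j),\qquad\Lambda=\Lambda(\mu)=\frac1{\Gamma_m\pi_m}\sum_{t=1}^ma_t\Gamma_t\pi_{t-1},\qquad\kappa=\frac1\Lambda-\mu, \tag{2.1}$$

with $\pi_0=1$. The number $\Lambda$ will be the effective stepsize of the whole loop. The next lemma converts the usual one-step estimate of an accelerated method into an estimate that does not involve the points $z_t$.

**Lemma 2.1.** *We have $1/\Gamma_m\le\kappa\le2/\Gamma_m$, and for $\mu>0$,*

$$\Lambda=\frac1\mu\Big(1-\frac{1-1/\pi_m}{\mu\Gamma_m}\Big). \tag{2.2}$$

*Moreover, let $\Psi$ be a real function on a subset $C$ of an inner product space. Suppose that $z_0=x_0$ and that, for $t=1,\dots,m$, we have $x_t\in C$, $\Gamma_tx_t=\Gamma_{t-1}x_{t-1}+a_tz_t$ and*

$$\begin{aligned}&\Gamma_t\Psi(x_t)-\Gamma_{t-1}\Psi(x_{t-1})-a_t\Psi(x)\\&\quad\le\tfrac12\big(\|x-z_{t-1}\|^2-\|x-z_t\|^2\big)-\mu a_t\langle z_t-x_0,z_t-x\rangle+\zeta_t(x)\end{aligned} \tag{2.3}$$

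*for all $x\in C$, where the term containing $\Gamma_0$ is omitted. Then, for all $x\in C$,*

$$\begin{aligned}\Psi(x_m)+\frac\mu2\|x_m-x_0\|^2-\Psi(x)\le{}&\frac{\|x-x_0\|^2-\|x-x_m\|^2}{2\Lambda}\\&+\frac1\Lambda\sum_{t=1}^mp_t\zeta_t(x)+\frac1\Lambda\sum_{t=2}^mp_t'\zeta_t(x_{t-1}).\end{aligned} \tag{2.4}$$

*The numbers $p_t,p_t'\ge0$ depend only on the weights and $\mu$, and satisfy $p_t+p_t'\le\kappa\Lambda$.*

*Proof.* Put $q_t=\pi_{t-1}/(\pi_m\Gamma_m)$ for $t\le m+1$, and $p_t=\sum_{j=t}^ma_jq_j$. Then $q_{t+1}-q_t=\mu a_tq_t$ and $q_{m+1}=1/\Gamma_m$. Hence

$$\mu p_t=\frac1{\Gamma_m}-q_t,\qquad p_t-p_{t+1}+\mu a_tp_t=\frac{a_t}{\Gamma_m},\qquad\Lambda=\sum_ta_tq_t\Gamma_t=\sum_ta_tp_t. \tag{2.5}$$

Summing the middle identity gives $p_1=1-\mu\Lambda=\kappa\Lambda$. Together with the first identity, this gives (2.2). Clearly $\Lambda\le p_1\Gamma_m$. Since $q_t$ and $\Gamma_t$ are nondecreasing, Chebyshev's sum inequality gives $\Lambda\ge p_1\sum_ta_t\Gamma_t/\Gamma_m\ge p_1\Gamma_m/2$. This proves the bounds on $\kappa$.

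Translate so that $x_0=0$, and let $v_t=(x_t-x_{t-1})/a_t$. The averaging rule gives $z_t-x_{t-1}=\Gamma_tv_t$, $z_t-x_t=\Gamma_{t-1}v_t$ and

$$a_t\|z_t\|^2=\Gamma_t\|x_t\|^2-\Gamma_{t-1}\|x_{t-1}\|^2+a_t\Gamma_{t-1}\Gamma_t\|v_t\|^2. \tag{2.6}$$

Define the energy

$$E_t=\Psi(x_t)+\tfrac\mu2\|x_t\|^2+\tfrac12\Gamma_{t-1}\|v_t\|^2 .$$

First, multiply (2.3) by $p_t$ and sum over $t$. By (2.5), the terms linear in $x$ add up to $\langle x,\sum_ta_tz_t/\Gamma_m\rangle=\langle x,x_m\rangle$. We obtain

$$\sum_ta_tq_t\Gamma_t\Psi(x_t)-\Lambda\Psi(x)\le\langle x,x_m\rangle-\sum_t\Big(\frac1{\Gamma_m}-\frac{q_t}2\Big)a_t\|z_t\|^2+\sum_tp_t\zeta_t(x).$$

Insert (2.6), sum by parts, and use $q_t\le1/\Gamma_m$. This yields

$$\sum_t\Big(\frac1{\Gamma_m}-\frac{q_t}2\Big)a_t\|z_t\|^2\ge\frac12\|x_m\|^2+\sum_ta_tq_t\Gamma_t\Big(\frac\mu2\|x_t\|^2+\frac12\Gamma_{t-1}\|v_t\|^2\Big).$$

Consequently,

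$$\sum_ta_tq_t\Gamma_tE_t-\Lambda\Psi(x)\le\tfrac12\big(\|x\|^2-\|x-x_m\|^2\big)+\sum_tp_t\zeta_t(x). \tag{2.7}$$

Second, for $t\ge2$, take $x=x_{t-1}$ in (2.3) and divide by $\Gamma_t$:

$$\Psi(x_t)-\Psi(x_{t-1})\le\frac{\Gamma_{t-2}^2}{2\Gamma_t}\|v_{t-1}\|^2-\frac{\Gamma_t}2\|v_t\|^2-\mu\langle z_t,x_t-x_{t-1}\rangle+\frac{\zeta_t(x_{t-1})}{\Gamma_t}.$$

Since $z_t=x_t+\Gamma_{t-1}v_t$, we have

$$\langle z_t,x_t-x_{t-1}\rangle\ge\langle x_t,x_t-x_{t-1}\rangle\ge\tfrac12\big(\|x_t\|^2-\|x_{t-1}\|^2\big).$$

Therefore $E_t\le E_{t-1}+\zeta_t(x_{t-1})/\Gamma_t$. Averaging with the weights $a_tq_t\Gamma_t$, whose sum is $\Lambda$, gives

$$\Lambda E_m\le\sum_ta_tq_t\Gamma_tE_t+\sum_{t\ge2}p_t'\zeta_t(x_{t-1}),\qquad p_t'=\frac1{\Gamma_t}\sum_{j<t}a_jq_j\Gamma_j\le p_1-p_t.$$

Combining this with (2.7) proves (2.4). □

The decrease of an objective value plus a kinetic term, used in the second step, is familiar from the analysis of FISTA [5]. The point of the proof is the choice of $p_t$, which produces in (2.7) the distance to $x_m$ and the kinetic terms needed for that second step.

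Let $\Lambda_k,\kappa_k$ be given by (2.1) with $m=m_k$, $a_t=t\eta_k/2$ and $\mu=\mu_k$. Put $\zeta^k=c^2\eta_km_k$.

**Theorem 2.2.** *Suppose that Assumptions 2.2–2.3 hold, $\mathcal M_k=\mu_k\mathcal H$ and $\eta_k\le1/(2\nu)$. Then, for each $x\in\mathcal X$,*

$$\begin{aligned}&\mathbb E_k\Big[f(x^{k+1})-f(x)+\langle h^k,x^{k+1}-x\rangle+\frac{\mu_k}2\|x^{k+1}-x^k\|^2_{\mathcal H}\Big]\\&\qquad\le\frac{\|x-x^k\|^2_{\mathcal H}-\mathbb E_k\|x-x^{k+1}\|^2_{\mathcal H}}{2\Lambda_k}+\zeta^k.\end{aligned} \tag{2.8}$$

*Proof.* We drop the index $k$ and put $\Psi=f+\langle h,\cdot\rangle$. We have $x_t-\widehat x_t=(a_t/\Gamma_t)(z_t-z_{t-1})$ and $\nu a_t^2/\Gamma_t\le\nu\eta\le\frac12$. Smoothness and convexity therefore give

$$\Gamma_t\Psi(x_t)-\Gamma_{t-1}\Psi(x_{t-1})-a_t\Psi(x)\le a_t\langle d_t+h+\delta_t,z_t-x\rangle+\tfrac14\|z_t-z_{t-1}\|^2_{\mathcal H}.$$

The optimality condition for $z_t$ gives

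$$\begin{aligned}a_t\langle d_t+h,z_t-x\rangle\le{}&\tfrac12\big(\|x-z_{t-1}\|_{\mathcal H}^2-\|x-z_t\|_{\mathcal H}^2-\|z_t-z_{t-1}\|_{\mathcal H}^2\big)\\&-\mu a_t\langle z_t-x_0,\mathcal H(z_t-x)\rangle.\end{aligned}$$

Also $a_t\langle\delta_t,z_t-z_{t-1}\rangle\le\frac14\|z_t-z_{t-1}\|^2_{\mathcal H}+a_t^2\|\delta_t\|^2_{\mathcal H^{-1}}$. Thus (2.3) holds in the $\mathcal H$-inner product, with

$$\zeta_t(x)=a_t\langle\delta_t,z_{t-1}-x\rangle+a_t^2\|\delta_t\|^2_{\mathcal H^{-1}}.$$

The points $z_{t-1}$ and $x_{t-1}$ are determined before $\delta_t$ is drawn. Hence the expected error in (2.4) is at most

$$\kappa c^2\sum_ta_t^2\le\frac{2c^2}{\Gamma_m}\sum_ta_t^2=\frac{c^2\eta(2m+1)}3\le c^2\eta m.\qquad\square$$

The constant $\Lambda_k$ cannot be replaced by any other. If $f$ is linear, $\mathcal X=\mathbb R^{n_1}$ and $c=0$, then (2.5) gives $x^{k+1}=x^k-\Lambda_k\mathcal H^{-1}(\nabla f+h^k)$. When $\nabla f+h^k\ne0$, the terms of (2.8) that are linear in $x$ cancel only for this constant.

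Lemma 2.1 also applies to FISTA.

**Corollary 2.3.** *Let $\Psi=f+g$ on $\mathbb R^{n_1}$, where $f$ is convex with $L$-Lipschitz gradient and $g$ is proper, closed and convex. Let $\widehat x_1=x_0$, $\theta_1=1$, $\theta_{t+1}=(1+\sqrt{1+4\theta_t^2})/2$, and*

$$x_t=\operatorname{prox}_{g/L}\big(\widehat x_t-\nabla f(\widehat x_t)/L\big),\qquad\widehat x_{t+1}=x_t+\frac{\theta_t-1}{\theta_{t+1}}(x_t-x_{t-1}).$$

*Then (1.4) holds for every $m\ge1$ with $\Lambda=\sum_{t\le m}\theta_t^3/(L\theta_m^2)$, and*

$$\|x_m-\operatorname{prox}_{\Lambda\Psi}(x_0)\|\le\|x_m-x_0\|/\sqrt2. \tag{2.9}$$

*Proof.* Take $a_t=\theta_t/L$, so that $\Gamma_t=\theta_t^2/L$, and let $z_t=x_{t-1}+\theta_t(x_t-x_{t-1})$. The proximal gradient inequality [4, Lemma 2.3] states that

$$\Psi(x_t)-\Psi(u)\le\tfrac L2\big(\|u-\widehat x_t\|^2-\|u-x_t\|^2\big)\quad\text{for all }u.$$

Taking $u=(1-1/\theta_t)x_{t-1}+x/\theta_t$ and using convexity gives (2.3) with $C=\operatorname{dom}\Psi$, $\mu=0$ and $\zeta_t=0$. So (1.4) follows from Lemma 2.1 and $\theta_m\ge(m+1)/2$.

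The point $u=\operatorname{prox}_{\Lambda\Psi}(x_0)$ satisfies

$$2\Lambda\big(\Psi(u)-\Psi(x_m)\big)\le\|x_m-x_0\|^2-\|x_m-u\|^2-\|u-x_0\|^2.$$

Adding $2\Lambda$ times (1.4) at $x=u$ gives (2.9). □

The last step is the argument used for gradient descent in [16]. Here it shows that FISTA follows the ridge regularization path, with penalty of order $L/m^2$, in the sense of (2.9).

## 3. Convergence Analysis

Throughout this section, Assumptions 2.1–2.3 hold and the parameters satisfy the following conditions.

**(C1)** $\mathcal M_k=\mu_k\mathcal H\succeq\beta A^{\mathsf T}A$ and $\eta_k\le1/(2\nu)$.

**(C2)** $\Lambda_{k+1}^{-1}\le\Lambda_k^{-1}+\epsilon_k\kappa_k$, where $\epsilon_k\ge0$ and $\sum_k\epsilon_k<\infty$.

Since $A\ne0$, (C1) implies $\mu_k\ge\underline\mu$ for some $\underline\mu>0$. Condition (C2) holds for constant parameters. It also holds if $\mu_k$ is nonincreasing and we use the schedule of [1],

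$$\eta_k=\min\Big\{\frac{c_1}{m_k(m_k+1)},c_2\Big\},\qquad m_k=\max\{\lceil c_3k^\varrho\rceil,\underline m\}, \tag{3.1}$$

with $c_1,c_3>0$, $0<c_2\le1/(2\nu)$, $\varrho\ge1$ and an integer $\underline m\ge1$.

To see this, note that $\Gamma_{m_k}$ equals $\Gamma:=c_1/4$ for large $k$. For weights with this sum,

$$\log\pi_m=\mu\Gamma-\frac{2\mu^2\Gamma^2}{3m}+\mathcal O(m^{-2})$$

uniformly for $\mu\in[\underline\mu,\mu_0]$, and $\log\pi_m$ is $\Gamma$-Lipschitz in $\mu$. Since $m_k$ and $\mu_k$ are monotone, (2.2) shows that $\{\Lambda_k\}$ has bounded variation. Both $\Lambda_k$ and $\kappa_k$ are bounded away from zero by Lemma 2.1, so (C2) follows.

Let $\vartheta=(2-\rho)/4$, and define

$$\begin{gathered}\mathcal D_k=\mu_k\mathcal H-\beta A^{\mathsf T}A\succeq0,\qquad Q_k=\kappa_k\mathcal H+\mathcal D_k=\Lambda_k^{-1}\mathcal H-\beta A^{\mathsf T}A,\\R=\chi I-\tfrac{2+\rho}4\beta B^{\mathsf T}B\succ0,\qquad R_1=R+3\vartheta\beta B^{\mathsf T}B,\qquad R_2=R+\vartheta\beta B^{\mathsf T}B.\end{gathered}$$

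Write $e^k=y^{k+1}-y^k$ and $o^k=r^k+Be^k=Ax^{k+1}+By^{k+1}-b$. Fix $w^*\in\Omega^*$ with optimal value $F^*$, and put

$$\begin{aligned}\ell^k&=\lambda^k-\lambda^*+(1-\rho)\beta B(y^k-y^*),\\V_k&=\|x^k-x^*\|^2_{Q_k}+\|y^k-y^*\|^2_{R_1}+\tfrac1{\rho\beta}\|\ell^k\|^2+\tfrac{2\vartheta}\rho\|e^{k-1}\|^2_{R_2},\\G_k&=F(x^{k+1},y^{k+1})-F^*-\langle\lambda^*,o^k\rangle\ \ge0,\\J_k&=\|x^{k+1}-x^k\|^2_{\mathcal D_k}+\|e^k\|^2_R+\vartheta\beta\|2r^k+Be^k\|^2.\end{aligned}$$

The multiplier update gives

$$\ell^{k+1}=\ell^k-\rho\beta o^k. \tag{3.2}$$

Our treatment of the indefinite $y$-step follows the idea of [1, 10, 11]. We include it to keep the proof self-contained.

**Lemma 3.1.** *For $k\ge1$,*

$$\mathbb E_k[V_{k+1}+2G_k+J_k]\le(1+\epsilon_k)(V_k+2\zeta^k).$$

*Proof.* Translate so that $x^*=0$, $y^*=0$ and $b=0$. Abbreviate $r=r^k$, $e=e^k$, $o=o^k$, and let $\widetilde\lambda=\lambda^k-\beta r$. Then $h^k=-A^{\mathsf T}\widetilde\lambda-\beta A^{\mathsf T}A(x^{k+1}-x^k)$. So (2.8) at $x=x^*$ becomes

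$$\begin{aligned}&2\,\mathbb E_k\big[f(x^{k+1})-f(x^*)-\langle\widetilde\lambda,Ax^{k+1}\rangle\big]\\&\qquad\le\|x^k\|^2_{Q_k}-\mathbb E_k\big[\|x^{k+1}\|^2_{Q_k}+\|x^{k+1}-x^k\|^2_{\mathcal D_k}\big]+2\zeta^k.\end{aligned} \tag{3.3}$$

Let $g_{\mathcal Y}$ be the sum of $g$ and the indicator function of $\mathcal Y$. The $y$-step gives

$$v^{k+1}:=B^{\mathsf T}(\lambda^k-\rho\beta r)-\chi e\in\partial g_{\mathcal Y}(y^{k+1}). \tag{3.4}$$

Hence

$$\begin{aligned}&g(y^{k+1})-g(y^*)-\langle\widetilde\lambda,By^{k+1}\rangle+\langle\widetilde\lambda-\lambda^*,o\rangle\\&\qquad\le\langle\widetilde\lambda-\lambda^*,o\rangle+(1-\rho)\beta\langle r,By^{k+1}\rangle-\chi\langle e,y^{k+1}\rangle.\end{aligned} \tag{3.5}$$

Substitute $\widetilde\lambda-\lambda^*=\ell^k-\beta r-(1-\rho)\beta By^k$, and use (3.2) and $R_1=\chi I+(1-\rho)\beta B^{\mathsf T}B$. Twice the right-hand side of (3.5) then equals

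$$\frac{\|\ell^k\|^2-\|\ell^{k+1}\|^2}{\rho\beta}+\|y^k\|^2_{R_1}-\|y^{k+1}\|^2_{R_1}-\|e\|^2_{\mathcal P}-4\vartheta\beta\|r\|^2, \tag{3.6}$$

where $\mathcal P=\chi I-\beta B^{\mathsf T}B=R-\vartheta\beta B^{\mathsf T}B$.

Next, $v^k=B^{\mathsf T}\lambda^k-\mathcal Pe^{k-1}$. Monotonicity of $\partial g_{\mathcal Y}$ gives

$$0\le\langle v^{k+1}-v^k,e\rangle=-\rho\beta\langle r,Be\rangle-\chi\|e\|^2+\langle e,\mathcal Pe^{k-1}\rangle.$$

We have $2\langle e,\mathcal Pe^{k-1}\rangle\le\|e\|^2_{R_2}+\|e^{k-1}\|^2_{R_2}$ and $\chi I-R_2=\frac\rho2\beta B^{\mathsf T}B$. Multiplying by $4\vartheta/\rho$, we obtain

$$0\le-4\vartheta\beta\langle r,Be\rangle-2\vartheta\beta\|Be\|^2+\tfrac{2\vartheta}\rho\big(\|e^{k-1}\|^2_{R_2}-\|e\|^2_{R_2}\big). \tag{3.7}$$

Add (3.3), twice (3.5), and (3.7), using (3.6) and taking $\mathbb E_k$. The result is $\mathbb E_k[\widetilde V_{k+1}+2G_k+J_k]\le V_k+2\zeta^k$, where $\widetilde V_{k+1}$ is $V_{k+1}$ with $Q_k$ in place of $Q_{k+1}$. Finally, (C2) gives $Q_{k+1}\preceq Q_k+\epsilon_k\kappa_k\mathcal H\preceq(1+\epsilon_k)Q_k$, which completes the proof. □

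Define the averages $(\bar x_T,\bar y_T)=\frac1T\sum_{k=1}^T(x^{k+1},y^{k+1})$, and let $\Theta_T=1+\sum_{k=1}^T\zeta^k$.

**Theorem 3.2.** *Under Assumptions 2.1–2.3 and (C1)–(C2), there is a constant $C$ such that, for all $T\ge1$,*

$$\mathbb E\,\big|F(\bar x_T,\bar y_T)-F^*\big|\le\frac{C\Theta_T}T,\qquad\big(\mathbb E\|A\bar x_T+B\bar y_T-b\|^2\big)^{1/2}\le\frac{C\sqrt{\Theta_T}}T.$$

*Under (3.1), $\Theta_T=\mathcal O(1)$ if $\varrho>1$, and $\Theta_T=\mathcal O(\log T)$ if $\varrho=1$.*

*Proof.* Iterating Lemma 3.1 gives

$$\mathbb EV_{T+1}+\sum_{k=1}^T\mathbb E[2G_k+J_k]\le\prod_{k\ge1}(1+\epsilon_k)\Big(\mathbb EV_1+2\sum_{k=1}^T\zeta^k\Big)=\mathcal O(\Theta_T). \tag{3.8}$$

By (3.2), $A\bar x_T+B\bar y_T-b=(\ell^1-\ell^{T+1})/(\rho\beta T)$, which gives the second bound. The saddle point property and convexity give

$$0\le F(\bar x_T,\bar y_T)-F^*-\langle\lambda^*,A\bar x_T+B\bar y_T-b\rangle\le\frac1T\sum_{k=1}^TG_k,$$

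and the first bound follows. Under (3.1), $\zeta^k\le c^2c_1/(m_k+1)=\mathcal O(k^{-\varrho})$. □

**Theorem 3.3.** *Suppose in addition that $\sum_k\zeta^k<\infty$. Then $w^k$ converges almost surely to a random point of $\Omega^*$. In particular, this holds for exact gradients with constant parameters satisfying (C1). It also holds for stochastic gradients under (C1) and (3.1), with $\mu_k$ nonincreasing and $\varrho>1$.*

*Proof.* By (3.8), $\sum_k\mathbb EJ_k<\infty$. Hence $\sum_k\mathbb E(\|e^k\|^2+\|r^k\|^2)<\infty$. We have $A(x^{k+1}-x^k)=r^k-r^{k-1}-Be^{k-1}$ and

$$\underline\mu\,\mathcal H\preceq\mathcal D_k+\beta A^{\mathsf T}A\preceq Q_k+\beta A^{\mathsf T}A. \tag{3.9}$$

Therefore $\sum_k\mathbb E\|x^{k+1}-x^k\|^2<\infty$. Almost surely, then,

$$r^k\to0,\qquad e^k\to0,\qquad Ax^k+By^k-b\to0,\qquad\mathbb E_kx^{k+1}-x^k\to0.$$

The Robbins-Siegmund theorem [14] states that a nonnegative adapted sequence converges almost surely if $\mathbb E_kV_{k+1}\le(1+\epsilon_k)V_k+b_k$ with summable $\epsilon_k,b_k\ge0$. So $V_k=V_k(w^*)$ converges almost surely for each $w^*\in\Omega^*$. By (C2), $\Lambda_k^{-1}$ is bounded, so $\sqrt{V_k(w^*)}$ is Lipschitz in $w^*$, uniformly in $k$. Using a countable dense subset of $\Omega^*$, as in [6], we conclude that almost surely $V_k(w^*)$ converges for all $w^*\in\Omega^*$ simultaneously.

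In particular, $y^k$ and $\lambda^k$ are bounded. Hence so is $Ax^k$, and then so is $x^k$ by (3.9). Let $w^\infty$ be a cluster point. It is feasible, and (3.4) gives $B^{\mathsf T}\lambda^\infty\in\partial g_{\mathcal Y}(y^\infty)$.

Apply Jensen's inequality in (2.8), for $x$ in a countable dense subset of $\mathcal X$, and pass to the limit along the subsequence. This gives

$$f(x^\infty)-f(x)-\langle\lambda^\infty,A(x^\infty-x)\rangle\le0,$$

and by continuity this holds for all $x\in\mathcal X$. Thus $w^\infty\in\Omega^*$.

Now $V_k(w^\infty)$ tends to zero along a subsequence, and hence along the whole sequence. It follows that $y^k\to y^\infty$, $\lambda^k\to\lambda^\infty$ and $Ax^k\to Ax^\infty$. Finally, (3.9) gives $x^k\to x^\infty$. □

## 4. Divergence for Non-proportional Matrices

In this section gradients are exact, and $(m_k,\eta_k,\mathcal M_k)=(m,\eta,\mathcal M)$ is constant. We show that proportionality cannot be dropped.

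**Theorem 4.1.** *Fix $m\ge2$, $\eta,\nu,\beta>0$, $\rho\in(0,2)$, and matrices $\mathcal H,\mathcal M\succ0$ that are not proportional. There is a problem (1.1) with the following properties:*

* *$\mathcal X=\mathbb R^{n_1}$, and $f$ is strongly convex and satisfies Assumption 2.2 with constant $\nu$;*
* *$A$ is a single row with $\beta A^{\mathsf T}A\preceq\mathcal M$, and the saddle point is unique;*
* *from some initial point, Algorithm 2.1 satisfies $\|w^k\|\ge C(1+\delta)^k$ with $C,\delta>0$, and $\|A\bar x_T+B\bar y_T-b\|$ is unbounded.*

*Consequently, for $m\ge2$, $\eta\le1/(2\nu)$ and $\mathcal M\succ0$, Algorithm 2.1 converges from every initial point, on every problem satisfying Assumptions 2.1–2.2 and $\beta A^{\mathsf T}A\preceq\mathcal M$, if and only if $\mathcal M$ is a multiple of $\mathcal H$.*

For $\eta\le1/(2\nu)$, the original AS-PRSM has an $\mathcal O(1/T)$ ergodic rate on this same problem [1, Theorem 3.4]. The divergence is therefore caused by the restart alone.

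The mechanism is as follows. When $A$ is small, one primal coordinate and the multiplier form a slow oscillator. If $\mathcal M$ and $\mathcal H$ are not proportional, the effective mass of this oscillator depends on the curvature of $f$ in a transverse direction. We let this curvature vary along the orbit so that each revolution gains energy.

A linear change of variables reduces the proof to $\mathcal H=I$. Then $\mathcal M$ has an invariant plane on which its eigenvalues are $\mu_1\ne\mu_2$. We construct $f$ and $A$ on this plane and extend $f$ by $\frac\nu2\|\cdot\|^2$ on the orthogonal complement. Iterates that start in the plane stay there, so we may assume $n_1=2$.

Let $e_1,e_2$ be an orthonormal basis, to be chosen below. For $K\ge0$ and $\bar h\in\mathbb R^2$, consider the linear recursion

$$\frac{z_t-z_{t-1}}{a_t}+\mathcal Mz_t+\bar h+K\langle e_2,\widehat x_t\rangle e_2=0,\qquad z_0=x_0=0, \tag{4.1}$$

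with $x_t,\widehat x_t$ as in **xsub**. Its output is $x_m=-S(K)\bar h$, where the matrix $S(K)$ is polynomial in $K$. By (2.5), $S(0)=\Lambda(\mathcal M)\succ0$. Define the effective mass

$$G(K)=\langle e_1,S(K)^{-1}e_1\rangle .$$

**Lemma 4.2.** *For a suitable basis $e_1,e_2$, the rational function $G$ is not constant.*

*Proof.* We first compute the limit of $G(K)$ as $K\to\infty$. Impose $x_m=e_1$ and regard $\bar h=\bar h_1e_1+\bar h_2e_2$ as unknown. Put $n_t=\bar h_2+K\langle e_2,\widehat x_t\rangle$, and note that $n_1=\bar h_2$ because $\widehat x_1=0$. The equations become

$$\begin{gathered}\frac{z_t-z_{t-1}}{a_t}+\mathcal Mz_t+\bar h_1e_1+n_te_2=0\quad(1\le t\le m),\\\langle e_2,\widehat x_t\rangle=\frac{n_t-n_1}K\quad(2\le t\le m),\qquad x_m=e_1.\end{gathered}$$

This is a square linear system in the $3m+1$ scalar unknowns given by $z_t$, $n_t$ and $\bar h_1$. Its matrix is affine in $1/K$.

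For $t\ge2$, the point $\widehat x_t$ is a convex combination of $z_1,\dots,z_{t-1}$ with positive weight on $z_{t-1}$. So at $1/K=0$, the second line forces $\langle e_2,z_t\rangle=0$ for all $t$. The first components then obey the scalar recursion with $\mu=\langle e_1,\mathcal Me_1\rangle$, which gives $\bar h_1=-1/\Lambda(\mu)$. The second components determine the $n_t$. The system is therefore nonsingular at $1/K=0$. By continuity, $S(K)$ is invertible for large $K$, and

$$G(K)=-\bar h_1\to1/\Lambda\big(\langle e_1,\mathcal Me_1\rangle\big).$$

Suppose that $G$ were constant for every basis. Comparing $K=0$ with $K\to\infty$ gives

$$\frac s{\Lambda(\mu_1)}+\frac{1-s}{\Lambda(\mu_2)}=\frac1{\Lambda(s\mu_1+(1-s)\mu_2)}\qquad\text{for all }s\in[0,1].$$

The rational function $\kappa(\mu)=1/\Lambda(\mu)-\mu$ would then be affine. It is bounded on $[0,\infty)$ by Lemma 2.1, so it would be constant. But (2.2) gives $\kappa(\mu)\to1/\Gamma_m$ as $\mu\to\infty$, whereas $\kappa(0)=\Gamma_m/\sum_ta_t\Gamma_t>1/\Gamma_m$ for $m\ge2$. This is a contradiction. □

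*Proof of Theorem 4.1.* The last assertion follows from the construction and Theorem 3.3. We carry out the construction in coordinates with respect to the basis of Lemma 4.2.

*Step 1: the problem.* Since $S(0)\succ0$ and $G$ is not constant, we can choose $K_0\in(0,\nu/2)$ and a compact interval $\mathcal I\subset(0,\infty)$ with $K_0$ in its interior such that, on $\mathcal I$,

$$S(K)\text{ is invertible},\qquad G>0,\qquad G'\ne0,\qquad0<KS_{22}(K)<1.$$

Note that $1/G=S_{11}-S_{12}S_{21}/S_{22}$. With $\xi_+=\max\{\xi,0\}$, let

$$\varphi(p,\xi)=\frac{K_0}2(p^2+\xi^2)+c_0\,p\,(p^4+\xi_+^4)^{1/4}.$$

The second term is positively homogeneous of degree two. Away from the origin it is $C^3$, except on the negative $\xi$-axis, near which it equals $c_0p|p|$. Its gradient is therefore globally Lipschitz. Moreover, $\varphi_\xi$ is $C^2$ away from the origin, with

$$\varphi_{\xi\xi}=K_0+3c_0\,\frac{p^5\xi^2}{(p^4+\xi^4)^{7/4}}\quad(\xi>0),\qquad\varphi_{\xi\xi}=K_0\quad(\xi\le0).$$

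Choose $c_0\neq0$ with sign opposite to that of $G'(K_0)$. Take $|c_0|$ so small that $\varphi$ is strongly convex, $\nabla\varphi$ is $2K_0$-Lipschitz, and $\varphi_{\xi\xi}\in\mathcal I$.

For small $\varepsilon>0$, define

$$f(x)=\varphi(\varepsilon^2x_{(1)},x_{(2)}),\qquad A=(\varepsilon^3,\varepsilon^2),\qquad\mathcal Y=\{0\},\qquad g=0,\qquad B=1,\qquad b=0,$$

where $x_{(1)},x_{(2)}$ are the coordinates of $x$. For small $\varepsilon$ this problem has the first two stated properties, and its saddle point is the origin. Algorithm 2.1 becomes

$$x^+=\mathbf{xsub}\big(x,-A^{\mathsf T}(\lambda-\beta Ax)\big),\qquad\lambda^+=\lambda-\rho\beta Ax^+. \tag{4.2}$$

This map is positively homogeneous in $(x,\lambda)$.

*Step 2: an invariant cone.* Write $x=(p,\varepsilon^2\xi)$, so that $f(x)=\varepsilon^4\varphi(p,\xi)$. The function $\varphi_\xi(p,\cdot)$ is an increasing bijection that vanishes at zero. Let $\Xi(p,\cdot)$ be its inverse. Then $\Xi$ is Lipschitz, positively homogeneous of degree one, and has the sign of its second argument. For $(p,\lambda)\ne0$, define

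$$K=K(p,\lambda)=\varphi_{\xi\xi}\big(p,\Xi(p,\lambda)\big),\qquad\omega=\frac{\varphi_\xi(p,\xi)-\lambda}\varepsilon,\qquad\omega^*(p,\lambda)=\frac{S_{21}(K)}{S_{22}(K)}\lambda.$$

The functions $K$ and $\omega^*$ are locally Lipschitz away from the origin and are positively homogeneous of degrees zero and one, respectively. Consider the nonempty cone

$$\mathcal C_\varepsilon=\big\{(x,\lambda):(p,\lambda)\ne0,\ |\omega-\omega^*(p,\lambda)|\le\sqrt\varepsilon\,\|(p,\lambda)\|\big\}.$$

Take a point of $\mathcal C_\varepsilon$, normalized so that $\|(p,\lambda)\|=1$. All constants in the $\mathcal O$-terms below are independent of this point and of small $\varepsilon$.

We have $\omega=\mathcal O(1)$ and $\xi=\Xi(p,\lambda)+\mathcal O(\varepsilon)$. In particular, $(p,\xi)$ stays in a fixed compact set that does not contain the origin. Since $\nabla f=(\varepsilon^4\varphi_p,\varepsilon^2\varphi_\xi)$ and $Ax=\varepsilon^3p+\varepsilon^4\xi$,

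$$\nabla f(x)+h=\varepsilon^3(-\lambda,\omega)+\mathcal O(\varepsilon^4).$$

The Lipschitz constant of $\nabla f$ is bounded uniformly in $\varepsilon$, and $m$ is fixed. By induction on $t$, all inner iterates lie within $\mathcal O(\varepsilon^3)$ of $x$.

A displacement $\varepsilon^3d$ with $d=\mathcal O(1)$ changes $(p,\xi)$ by $(\varepsilon^3d_{(1)},\varepsilon d_{(2)})$. Therefore

$$\nabla f(x+\varepsilon^3d)-\nabla f(x)=\varepsilon^3Kd_{(2)}e_2+\mathcal O(\varepsilon^4).$$

The displacements of the inner iterates thus obey (4.1) with $\bar h=\varepsilon^3(-\lambda,\omega)$, up to errors of order $\varepsilon^4$. Writing $S=S(K)$, we obtain

$$\begin{aligned}p^+&=p+\varepsilon^3(S_{11}\lambda-S_{12}\omega)+\mathcal O(\varepsilon^4),\\\xi^+&=\xi+\varepsilon(S_{21}\lambda-S_{22}\omega)+\mathcal O(\varepsilon^2),\\\lambda^+&=\lambda-\varepsilon^3\rho\beta p+\mathcal O(\varepsilon^4).\end{aligned} \tag{4.3}$$

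Expanding $\varphi_\xi(p^+,\xi^+)$ gives $\omega^+=\omega+K(S_{21}\lambda-S_{22}\omega)+\mathcal O(\varepsilon)$. Hence

$$\omega^+-\omega^*(p^+,\lambda^+)=(1-KS_{22})\big(\omega-\omega^*(p,\lambda)\big)+\mathcal O(\varepsilon).$$

On $\mathcal I$, the factor $1-KS_{22}$ is positive and bounded away from one. Also $\|(p^+,\lambda^+)\|=1+\mathcal O(\varepsilon^3)$. So $\mathcal C_\varepsilon$ is invariant for small $\varepsilon$. On this cone, (4.3) gives

$$(p^+,\lambda^+)=(p,\lambda)+\varepsilon^3\big[X(p,\lambda)+\mathcal O(\sqrt\varepsilon)\big],\qquad X(p,\lambda)=\Big(\frac\lambda{G(K(p,\lambda))},\,-\rho\beta p\Big). \tag{4.4}$$

*Step 3: growth.* Let $G_0=G(K_0)$, and introduce polar coordinates by $\sqrt{\rho\beta G_0}\,p=r\sin\theta$ and $\lambda=r\cos\theta$. Put $\gamma(\theta)=G_0/G(K(p,\lambda))$. By the choice of $c_0$, the number $\gamma-1$ has the sign of $p$ when $\lambda>0$, and vanishes when $\lambda\le0$. Along the vector field $X$,

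$$\frac{\dot r}r=\sqrt{\frac{\rho\beta}{G_0}}\,(\gamma-1)\sin\theta\cos\theta,\qquad\dot\theta=\sqrt{\frac{\rho\beta}{G_0}}\,(\gamma\cos^2\theta+\sin^2\theta)>0.$$

The continuous periodic function $a(\theta)=\dot r/(r\dot\theta)$ is nonnegative and not identically zero, so its mean $\bar a$ is positive. Define

$$U(p,\lambda)=\log r-\int_0^\theta\big(a(s)-\bar a\big)\,ds.$$

This is a well-defined $C^1$ function on $\mathbb R^2\setminus\{0\}$. It differs from $\log r$ by a bounded function of $\theta$, and

$$\langle\nabla U,X\rangle=\bar a\,\dot\theta\ge2c_*$$

for some $c_*>0$ independent of $\varepsilon$.

By (4.4) and the uniform continuity of $\nabla U$ near the unit circle, for small $\varepsilon$ we have

$$U(p^+,\lambda^+)\ge U(p,\lambda)+c_*\varepsilon^3.$$

By homogeneity, this holds throughout $\mathcal C_\varepsilon$. Hence every orbit starting in $\mathcal C_\varepsilon$ satisfies $\|(p^k,\lambda^k)\|\ge C\exp(c_*\varepsilon^3k)$.

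Finally, $A\bar x_T=(\lambda^1-\lambda^{T+1})/(\rho\beta T)$. If this were bounded, then $|\lambda^k|$ would grow at most linearly. By the last line of (4.3), so would $|p^k|$, which contradicts the exponential growth. □

The example has $\beta A^{\mathsf T}A$ much smaller than $\mathcal M$. The next result shows that the same obstruction occurs with no proximal term at all.

Take $B=-I$, $b=0$, $\rho=1$, $\chi=\beta$ and $\mathcal M=\beta A^{\mathsf T}A$. Algorithm 2.1 is then the classical ADMM for the constraint $Ax=y$, with its $x$-subproblem replaced by $m$ warm-started steps of **xsub**.

**Corollary 4.3.** *Fix $A\in\mathbb R^{n\times n_1}$ with $n>n_1$ and rank $n_1$. Fix also $\beta>0$, $\mathcal H\succ0$, $m\ge2$ and $\eta\le1/(2\nu)$. With exact gradients, this inexact ADMM converges from every initial point, for all $f,g,\mathcal X,\mathcal Y$ satisfying Assumptions 2.1–2.2, if and only if $A^{\mathsf T}A$ is a multiple of $\mathcal H$.*

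*Proof.* Sufficiency follows from Theorem 3.3. For necessity, let $f$ and the row $A_0$ be those constructed in Theorem 4.1 for $\mathcal M=\beta A^{\mathsf T}A$ and $\rho=1$. The row $A_0$ can be taken arbitrarily small. Since $A^{\mathsf T}$ is surjective and has a nontrivial kernel, there is a unit vector $u$ with $A^{\mathsf T}u=A_0^{\mathsf T}$.

Take $g=0$ and $\mathcal Y=u^\perp$, and let $\Pi$ be the orthogonal projection onto $\mathcal Y$. The origin is a saddle point. Start from $y^0=\Pi Ax^0$ and $\lambda^0=\widehat\lambda^0u$. By induction,

$$y^k=\Pi Ax^k,\qquad\lambda^k=\widehat\lambda^ku,\qquad Ax^k-y^k=(A_0x^k)\,u.$$

It follows that $h^k=-A_0^{\mathsf T}(\widehat\lambda^k-\beta A_0x^k)$ and $\widehat\lambda^{k+1}=\widehat\lambda^k-\beta A_0x^{k+1}$. So $(x^k,\widehat\lambda^k)$ obeys (4.2), and it diverges for suitable initial values. □

## 5. Concluding Remarks

For constant parameters, exact gradients, $\mathcal M\succ0$ and $m\ge2$, the auxiliary point of AS-PRSM can be discarded on all admissible problems exactly when $\mathcal M$ and $\mathcal H$ are proportional. In the proportional case the inner loop satisfies a proximal three-point inequality. Compared with (1.3), the only cost is a factor of at most two in one coefficient. Any analysis that uses only such an inequality can therefore use a restarted accelerated loop in place of a proximal step.

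The divergence result has a narrower scope than the convergence result. It does not cover singular $\mathcal M$, or inner lengths that grow as in (3.1), and we leave both cases open. The growth factor in our examples is close to one, so they do not predict the behavior on typical data. It also remains open whether a Bregman version of Lemma 2.1 holds, since the identity (2.6) depends on the inner product structure.
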